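# Last-Action Rounding and the Price of Determinism in Target-Oriented Soft-Robust Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse reinforcement learning (IRL), the agent may know neither the expert's reward nor her own transition kernel. Target-oriented soft-robust IRL (SRIRL) hedges against both by returning the least fragile policy whose mean–CVaR performance reaches a target. That policy is generally randomized. We ask whether it can be made deterministic while both ambiguities remain, and how much of the target is then lost.

We show that it suffices to simulate the policy as in Wilson's spanning-tree algorithm and keep the last action taken in each state. This preserves the occupancy measure exactly in expectation. It needs no reward or kernel estimate, and its number of simulator calls is optimal up to a constant. For every $L_q$-distance with $2\le q<\infty$, we bound the loss of target by the fragility that SRIRL already minimizes. The bound is tight up to an absolute constant and holds uniformly over the numbers of states, features and reward samples. Its proof rests on a new sub-Gaussian inequality for averages of decision trees that has no dependence on their depth.

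## 1 Introduction

In imitation learning, an agent learns to act from demonstrations, and IRL does so through a reward function that explains them. Since many rewards explain the same demonstration, Brown et al. (2020) maximize a combination of the mean and the conditional value-at-risk (CVaR) of performance over a reward posterior. The SRIRL model of Anonymous (2024) also lets the agent's kernel differ from the empirical one. It places a target on the mean–CVaR performance and, following robust satisficing (Long et al., 2023; Ruan et al., 2023), minimizes *fragility*. This is the rate at which the Bellman flow constraints are violated as the kernel moves.

Both hedges rely on randomization, which can be unwelcome in practice. A robot that draws a new command whenever it passes the same spot is harder to test than one that repeats itself. The obvious remedy is to draw one action per state from the policy and fix it. However, an action that leads back to the same state is then repeated forever, and the expected return can move by a constant fraction of its range. The right correction depends on the unknown kernel. We therefore ask: *can the SRIRL policy be made deterministic without resolving either ambiguity, and at what cost to the target?*

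The answer comes from a second meaning of fragility. Up to a factor of two, it is a norm of the occupancy measure. It thus controls the chance that two independent episodes share a state, and we show that this chance controls the cost of removing randomization.

We make four contributions.

(*i*) We give an exactly unbiased, model-free rounding of stationary policies. With $S$ states and discount factor $\gamma$, it uses $O(S/(1-\gamma))$ expected simulator calls. This is optimal even if a small constant bias is allowed.

(*ii*) We prove that an average of decision trees is sub-Gaussian, with variance proxy at most a constant times the probability that two independent runs read a common input.

(*iii*) We determine the worst-case loss of target in SRIRL up to an absolute constant, jointly in the fragility, horizon, risk parameters, and numbers of actions and features.

(*iv*) We determine the worst-case increase in fragility for long horizons, up to a factor depending only on $q$.

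Section 2 sets up the model and Section 3 presents the rounding. Section 4 gives its guarantees, Section 5 shows that they are tight, and Section 6 concludes. Related work is discussed in Appendix A, and all proofs are in Appendix B.

**Notation.** We write $[S]=\{1,\dots,S\}$, $\mathbf e$ for the all-ones vector, and $\mathbf e_i$ for a standard basis vector. The span of a vector is $\operatorname{sp}(v)=\max_i v_i-\min_i v_i$. Throughout, $q\in[2,\infty)$ and $r\in(1,2]$ satisfy $1/q+1/r=1$. Logarithms are natural unless a base is shown.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider a Markov decision process (MDP) with states $[S]$ and actions $[A]$, where $S,A\ge2$. The initial distribution is $d\in\mathbb R^S_{++}$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Let $\mathcal P$ be the set of all transition kernels. A stationary policy $\pi$ and a kernel $p$ give a state transition matrix $P_\pi$ and a discounted occupancy measure $u^\pi=u^\pi(p)\in\mathbb R^{SA}_+$ of total mass $H$. We reserve $\sigma:[S]\to[A]$ for deterministic stationary policies.

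An *episode* starts from $d$. At each step it draws an action from $\pi$, then stops with probability $1-\gamma$ and otherwise moves according to $p$. Its expected number of visits to $(s,a)$ is $u^\pi_{s,a}$, and its terminal state-action pair has law $u^\pi/H$.

Let $h_s$ be the probability that an episode visits $s$. Let $\chi$, the *collision probability*, be the probability that two independent episodes visit a common state. A union bound gives $\chi\le\|h\|_2^2$. Since $h_s\le\sum_a u^\pi_{s,a}$, Hölder's inequality gives

$$\|h\|_r\le A^{1/q}\|u^\pi\|_r. \tag{1}$$

### 2.2 Soft-Robust Performance

Rewards have the form $Fw$, where $F\in\mathbb R^{SA\times K}$ is a feature matrix. The weights $w$ follow a distribution $\mathbb P$ with bounded support, such as the empirical distribution of posterior samples. Fix $R>0$ with $\operatorname{sp}(Fw)\le R$ on this support.

Given the expert's feature counts $f_{\rm E}$, the margin over the expert is $f(u,w)=w^\top(F^\top u-f_{\rm E})$. For $\omega\in[0,1]$ and $\varepsilon\in(0,1)$, the soft-robust performance is

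$$\Phi(u)=\omega\,\mathbb E_{\mathbb P}[f(u,w)]+(1-\omega)\,\mathrm{CVaR}_\varepsilon[f(u,w)].$$

Here $\mathrm{CVaR}_\varepsilon[X]=\min\{\mathbb E_{\mathbb P}[\rho X]:0\le\rho\le1/\varepsilon,\ \mathbb E_{\mathbb P}\rho=1\}$, so $\Phi$ is concave. We set

$$\Lambda=\min\{K,\ \log(1/\varepsilon)\}.$$

### 2.3 Target-Oriented Soft-Robust IRL

Given an empirical kernel $\hat p$, a target $\tau$ and weights $\phi\in\mathbb R^S_{++}$, SRIRL with the $L_q$-distance is

$$
\begin{aligned}
\min_{u\ge0,\,k\ge0}\quad&\phi^\top k\\
\text{s.t.}\quad&\Big|\sum_a u_{s,a}-\gamma\sum_{s',a}p_{s',a,s}u_{s',a}-d_s\Big|\le k_s\|p-\hat p\|_q\qquad\forall p\in\mathcal P,\ s\in[S]\\
&\Phi(u)\ge\tau .
\end{aligned}\tag{2}
$$

Taking $p=\hat p$ shows that a feasible $u$ equals $u^\pi(\hat p)$ for the policy $\pi_{s,a}=u_{s,a}/\sum_{a'}u_{s,a'}$. For any occupancy measure $u$ under $\hat p$, let $k(u)$ be the smallest $k$ satisfying the first family of constraints. Problem (2) then minimizes the normalized *fragility*

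$$\kappa(u)=\frac{\phi^\top k(u)}{\gamma\,\phi^\top\mathbf e}.$$

The following elementary estimate connects it with (1).

**Proposition 1** *Every occupancy measure $u$ under $\hat p$ satisfies $\tfrac12\|u\|_r\le\kappa(u)\le\|u\|_r$.*

## 3 Last-Action Rounding

Suppose that the agent has a simulator that, given any $(s,a)$, returns a sample from $p_{s,a}$. Algorithm 1 is the algorithm of Wilson (1996) applied to episodes, with the actions recorded along the way. The symbol $\partial$ marks the end of an episode.

---

**Algorithm 1** Last-Action Rounding

**Input:** policy $\pi$, discount factor $\gamma$, simulator of $p$

Set $\mathcal T\leftarrow\{\partial\}$. For $x=1,\dots,S$:

1. *Simulate.* Set $s\leftarrow x$. While $s\notin\mathcal T$, do the following, overwriting earlier values.
   - Draw $\sigma(s)\sim\pi_s$.
   - With probability $1-\gamma$ set $\mathrm{next}(s)\leftarrow\partial$. Otherwise draw $\mathrm{next}(s)\sim p_{s,\sigma(s)}$.
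   - Set $s\leftarrow\mathrm{next}(s)$.
2. *Freeze.* Set $s\leftarrow x$. While $s\notin\mathcal T$, add $s$ to $\mathcal T$ and set $s\leftarrow\mathrm{next}(s)$.

**Output:** $\sigma$

---

An action that tends to bring the agent back is likely to be overwritten. The next theorem shows that this is exactly the correction needed.

**Theorem 1** *For every $\pi$ and $p$, Algorithm 1 makes at most $\gamma SH$ simulator calls in expectation, and*

$$\mathbb E[u^\sigma(p)]=u^\pi(p).$$

*It returns each $\sigma$ with probability $\dfrac{\det(I-\gamma P_\sigma)}{\det(I-\gamma P_\pi)}\prod_s\pi_{s,\sigma(s)}$.*

The algorithm does not use $d$, so the identity holds for all initial distributions at once. The number of calls depends on neither $A$ nor an accuracy parameter, and its order cannot be improved.

**Proposition 2** *Let $\gamma\ge1/2$. There are $d$ and $\pi$ with the following property. Any procedure that accesses $p$ only through the simulator and returns $\sigma$ with $\|\mathbb E[u^\sigma(p)]-u^\pi(p)\|_1\le H/50$ for all $p$ makes at least $\gamma(S-1)H/24$ expected calls for some $p$.*

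## 4 The Price of Determinism

Theorem 1 preserves the mean term of $\Phi$ in expectation. The CVaR term is harder, because it selects the worst rewards after $\sigma$ has been drawn. We therefore need tail bounds. Bounded-difference inequalities do not suffice, since in an unlucky outcome all episodes may pass through a single state.

### 4.1 A Collision Inequality

Let $\zeta=(\zeta_1,\dots,\zeta_S)$ have independent coordinates with values in arbitrary measurable spaces. A *randomized decision tree* reads coordinates one at a time and outputs $Z\in[0,1]$. Its queries, its decision to stop and its output depend only on an independent seed and the values already read.

Let $\mathcal V$ be the set of indices it reads, and define

$$c(B)=\Pr[\mathcal V\cap B\ne\emptyset],\qquad D=c(\mathcal V),\qquad h_s=c(\{s\}),\qquad\chi=\mathbb E D.$$

Thus $\chi$ is the probability that two runs with independent seeds and inputs read a common index. In our application a run is an episode, and $h$ and $\chi$ are those of Section 2.1.

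**Theorem 2** *Let $Y=\mathbb E[Z\mid\zeta]$. For every $\lambda\in\mathbb R$,*

$$\log\mathbb E\exp\big(\lambda(Y-\mathbb EY)\big)\le3|\lambda|\,\mathbb E\min\{1,|\lambda|D\}\le3\min\{\lambda^2\chi,\ |\lambda|^r\|h\|_r^r\}.$$

*In particular, $\Pr[|Y-\mathbb EY|\ge t]\le2\exp(-t^2/(12\chi))$ for all $t>0$.*

No bound on the number of queries or on the worst-case influence of a coordinate is assumed.

### 4.2 Guarantees for Arbitrary Policies

Theorem 2 yields the following bounds, whichever model produced the policy.

**Proposition 3** *For every $\pi$ and $p$, the output of Algorithm 1 satisfies:*

(*i*) $\mathbb E\,\Phi(u^\sigma)\ge\Phi(u^\pi)-10(1-\omega)RH\min\{\sqrt{\chi\Lambda},\ \|h\|_r\Lambda^{1/q}\}$.

(*ii*) $\mathbb E\sup_{w:\operatorname{sp}(Fw)\le R}|w^\top F^\top(u^\sigma-u^\pi)|\le10RH\min\{\sqrt{\chi K},\ \|h\|_rK^{1/q}\}$.

(*iii*) $\mathbb E\|u^\sigma\|_r\le H\|h\|_r$.

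For example, if no state has more than $C$ times the average occupancy, then $\chi\le CH^2/S$. The loss in (*i*) then vanishes as $S$ grows with $C$, $R$, $H$ and $\varepsilon$ fixed, even if every state-action pair has its own feature.

### 4.3 Guarantees for SRIRL

Our main result bounds both the cost of determinism and the cost of kernel mismatch by the objective of (2).

**Theorem 3** *Let $u$ be feasible in (2), let $\pi$ be its policy, and let $\kappa=\kappa(u)$. Run Algorithm 1 on $\pi$ with a simulator of any $p\in\mathcal P$.*

(*i*) *The performance under $p$ satisfies*

$$\mathbb E\,\Phi(u^\sigma(p))\ge\tau-RH\kappa\Big(20(1-\omega)(A\Lambda)^{1/q}+\gamma S^{1/r}\|p-\hat p\|_q\Big).$$

(*ii*) *If $p=\hat p$, then $\mathbb E\,\kappa(u^\sigma)\le2HA^{1/q}\kappa$.*

(*iii*) *If $p=\hat p$, then with probability at least $1/2$ both*

$$\Phi(u^\sigma)\ge\tau-RH\kappa A^{1/q}\big(10+120(1-\omega)\Lambda^{1/q}\big)\quad\text{and}\quad\kappa(u^\sigma)\le12HA^{1/q}\kappa .$$

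In (*i*), the policy is rounded on the system on which it is evaluated. The agent never estimates $p$, but a single $\sigma$ is not claimed to serve all kernels.

## 5 Worst-Case Instances

We now show that no deterministic policy can do essentially better in the worst case, even when the kernel is known. In this section $p=\hat p$.

**Proposition 4** *Fix $A,K,q,\gamma,\omega,R$ and $\varepsilon\le1/2$, and let $0<\kappa\le(2A\Lambda)^{-1/q}$. There is a feasible instance of (2) with optimal fragility at most $\kappa$ in which every deterministic policy, even a history-dependent one, has performance at most*

$$\tau-\frac\gamma6(1-\omega)RH\kappa(A\Lambda)^{1/q}.$$

By Theorem 1, the expected loss never exceeds $(1-\omega)RH$. Now let $\gamma\ge1/2$ and $\varepsilon\le1/2$, and consider all instances with optimal fragility at most $\kappa$. By Theorem 3 and Proposition 4, the worst-case amount by which the best deterministic policy misses the target is

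$$\Theta\Big((1-\omega)\,RH\,\min\Big\{1,\ \kappa\,\big(A\min\{K,\log(1/\varepsilon)\}\big)^{1/q}\Big\}\Big),$$

with absolute implied constants. The increase in fragility is also unavoidable.

**Proposition 5** *If $H\ge2\lceil q\log_2H\rceil$, there is an instance of (2) in which every deterministic stationary policy is feasible and has fragility at least $HA^{1/q}/(24q)$ times the optimum.*

## 6 Conclusion

Keeping the last simulated action in each state removes the randomization from a policy without bias and without a model. The loss in soft-robust performance is bounded through the chance that two episodes meet. As a result, the fragility minimized by SRIRL determines the worst-case price of determinism.

Our matching bounds cover $2\le q<\infty$. Theorem 1 and Proposition 3 also apply to the policies obtained from other distances, including $L_\infty$. We have not determined the price as a function of fragility for $q<2$.

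## A Related Work

It is classical that every occupancy measure is a mixture of those of deterministic policies. Feinberg & Rothblum (2012) compute such a mixture from a known model, but its individual members need not perform like the original policy. Feinberg & Piunovskiy (2019) prove that deterministic policies match finitely many criteria exactly in atomless MDPs. Proposition 3 is a quantitative counterpart for finite MDPs. It requires only the given policy to be diffuse, and part (*i*) allows arbitrarily many criteria.

Finding the best deterministic policy of a constrained MDP is NP-hard (Feinberg, 2000). McMahan (2025) gives bicriteria approximations for a constant number of constraints, using policies with memory. Peng (2026) certifies the rounding of policies under a sparsity budget. With deterministic transitions, deterministic policies correspond to confluent flows, whose congestion is studied by Chen et al. (2007). These methods work from an explicit model, whereas Algorithm 1 only samples transitions.

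The spanning-tree sampler and its cycle-popping analysis are due to Wilson (1996) and Propp & Wilson (1998). The link between the roots of random forests and killed walks is known (Avena & Gaudillière, 2018), as are determinantal formulas for occupancy measures (Müller & Montúfar, 2022). Our addition is to record the actions and condition on them, which turns the sampler into a policy rounding that inherits concentration from the tree.

For decision trees, the two-run argument of Benjamini et al. (2005) bounds the variance of $Y$ by the collision probability. Theorem 2 turns this into a sub-Gaussian bound at the same scale. The large-deviation bounds of Beck et al. (2012), and the related multiplicative bounds of Alekseev et al. (2025), depend on the depth of the trees. Bounding moments by exposing runs in sequence is an idea we take from Impagliazzo & Kabanets (2010) and from multi-instance arguments in cryptography (Chung et al., 2020). The resulting inequality resembles Suen's (Janson, 1998). We remove the dependence on depth by interrupting a run before it becomes too likely to be met by another.

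## B Additional Theoretical Results and Proofs

*Proof of Proposition 1* Subtracting the flow equation under $\hat p$ gives

$$k_s(u)=\sup_{p\ne\hat p}\frac{\gamma\big|\sum_{s',a}u_{s',a}(p-\hat p)_{s',a,s}\big|}{\|p-\hat p\|_q}.$$

By Hölder's inequality, this is at most $\gamma\|u\|_r$.

For the lower bound, split the pairs $(s',a)$ according to whether $\hat p_{s',a,s}<1$ or $\hat p_{s',a,s}=1$. One class $I$ has $\|u_I\|_r\ge2^{-1/r}\|u\|_r$. In each row of $I$, transfer probability $t\,u_{s',a}^{r-1}$. For the first class, move it to $s$ from another successor of positive probability. For the second, move it from $s$ to another state. For small $t>0$ this gives a kernel, and the ratio equals

$$\frac{\gamma t\|u_I\|_r^r}{2^{1/q}\,t\,\|u_I\|_r^{r/q}}=\gamma2^{-1/q}\|u_I\|_r\ge\frac\gamma2\|u\|_r.$$

Averaging over $s$ with weights $\phi$ completes the proof. $\square$

We next describe the randomness of Algorithm 1. An *arrow* at $s$ is a pair $(a,y)$ that points to $y\in[S]\cup\{\partial\}$. Its probability is $\pi_{s,a}\gamma p_{s,a,y}$ if $y\in[S]$, and $\pi_{s,a}(1-\gamma)$ if $y=\partial$. Give each state $s$ an independent infinite stack $\zeta_s$ of i.i.d. arrows, and let each simulated step from $s$ consume the next arrow of $\zeta_s$. A *tree* is a choice of one arrow per state that contains no cycle.

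We use the following published result. Parallel arrows and loops reduce to its usual setting by subdividing each arrow.

**Lemma 1** (Wilson, 1996; Propp & Wilson, 1998) *Almost surely, Algorithm 1 terminates with a tree $(\sigma,\mathrm{next})$ that, given the stacks, does not depend on the order in which the starting states are processed. The probability of each tree is proportional to the product of the probabilities of its arrows.*

Follow the tree from $x$, let $s$ be the last state before $\partial$, and put $\mathrm{end}(x)=(s,\sigma(s))$. Define the random probability vector

$$m=\sum_xd_x\,\mathbf e_{\mathrm{end}(x)}\in\mathbb R^{SA}.$$

**Lemma 2** (*i*) *Almost surely, for every $x$, $\mathrm{end}(x)$ is the terminal pair of the episode that starts at $x$ and reads the stacks from their tops.* (*ii*) *We have $\mathbb E[Hm]=u^\pi$ and $\mathbb E[Hm\mid\sigma]=u^\sigma$.*

*Proof of Lemma 2* By Lemma 1 we may process $x$ first. The first simulation is then the whole episode. Among the states it visits, only the terminal one points to $\partial$, and that arrow is frozen. This proves (*i*). Since the terminal pair has law $u^\pi/H$, it also gives $\mathbb E[Hm]=u^\pi$.

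Conditionally on $\sigma$, the factor $\prod_s\pi_{s,\sigma(s)}$ in the weight of a tree is constant. By Lemma 1, the conditional law of the tree is therefore the law produced by Algorithm 1 with input policy $\sigma$. Applying the first identity to that policy gives the second. $\square$

*Proof of Theorem 1* Lemma 2 gives $\mathbb E[u^\sigma]=\mathbb E[Hm]=u^\pi$. Each of the $S$ simulations is an initial part of an episode, and an episode makes $\gamma H$ simulator calls in expectation.

By the directed matrix-tree theorem, the total weight of all trees is $\det(I-\gamma P_\pi)$. The same theorem shows that the trees with actions $\sigma$ have total weight $\det(I-\gamma P_\sigma)\prod_s\pi_{s,\sigma(s)}$. $\square$

*Proof of Proposition 2* Let $d$ be uniform, let $\pi$ be uniform on actions $1$ and $2$, and let $\theta=1/(\gamma H)\le1$. For $z\in\{0,1\}^{S-1}$, define $p^z$ as follows. Every action leaves the state unchanged, except that action $2$ at a state $j<S$ moves to $S$ with probability $z_j\theta$. Then

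$$u^\pi_{j,1}(p^z)=\frac{H}{S(2+z_j)},\qquad u^\sigma_{j,1}(p^z)=\frac HS\mathbf 1\{\sigma(j)=1\}.$$

Put $b_j(z)=|\Pr_z[\sigma(j)=1]-1/(2+z_j)|$. The hypothesis gives $\sum_jb_j(z)\le S/50\le(S-1)/25$.

Let $N_j$ count the simulator calls at $(j,2)$. If $z_j=0$, the runs under $z$ and $z+\mathbf e_j$ can be coupled to agree until such a call returns $S$ in the second run. They differ with probability at most $\theta\,\mathbb E_zN_j$, so

$$b_j(z)+b_j(z+\mathbf e_j)\ge\tfrac16-\theta\,\mathbb E_zN_j.$$

Average over all $z$ with $z_j=0$, and sum over $j$. If $\bar N$ is the expected total number of calls for a uniformly random $z$, we obtain

$$\frac{2(S-1)}{25}\ge\frac{S-1}6-2\theta\bar N.$$

Hence $\bar N\ge\frac{13}{300}\gamma(S-1)H\ge\gamma(S-1)H/24$. $\square$

*Proof of Theorem 2* The set function $c$ is monotone and subadditive. Fix $\lambda>0$, and write $\mu=\mathbb EY$ and $\beta=\mathbb E\min\{1,\lambda D\}$. Take an integer $n>\lambda$ and set $\eta=\lambda/n$. For $U\subseteq[S]$, let $\mathbb E_U$ integrate over the seed and the coordinates outside $U$, with $\zeta_U$ fixed.

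We claim that for $0\le j\le n$, every $U$ and every value of $\zeta_U$,

$$\mathbb E_U(1-\eta Y)^j\le G_j(U):=\exp\big(j\eta\,(c(U)-\mu+3\beta)\big). \tag{3}$$

This is clear for $j=0$. Assume it for some $j<n$, and fix $U$ and $\zeta_U$.

Run the decision tree, writing $B$ for the set read so far. Interrupt it just before it would read an index $s$ with $s\in U$ or $c(B\cup\{s\})>1/\lambda$. From now on $B$ denotes the final set. Let $\tilde Z=Z$ if there is no interruption and $\tilde Z=0$ otherwise, so that $\tilde Z\le Z$.

The interrupted run never reads $U$. Its law therefore does not depend on $\zeta_U$, and we may compute it with all coordinates random. An interruption implies $\mathcal V\cap U\ne\emptyset$ or $\lambda D>1$. Moreover, $\lambda c(B)\le\min\{1,\lambda D\}$. Using $\exp(t)\le1+2t$ on $[0,1]$, we get

$$\mathbb E_U\tilde Z\ge\mu-c(U)-\beta,\qquad\mathbb E_U\exp(\lambda c(B))\le1+2\beta. \tag{4}$$

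For each fixed set $B_0$, the variable $\mathbf 1\{B=B_0\}(1-\tilde Z)$ depends only on the seed and $\zeta_{B_0}$. We may thus first integrate $(1-\eta Y)^j$ over the coordinates outside $U\cup B_0$ and apply the induction hypothesis. Summing over $B_0$ gives

$$
\begin{aligned}
\mathbb E_U[(1-Z)(1-\eta Y)^j]&\le\mathbb E_U[(1-\tilde Z)\,G_j(U\cup B)]\\
&\le G_j(U)\,\mathbb E_U[(1-\tilde Z)\exp(\lambda c(B))]\\
&\le G_j(U)\,\big(1+c(U)-\mu+3\beta\big).
\end{aligned}
$$

The second line uses subadditivity and $j\eta\le\lambda$. The third uses $\exp(\lambda c(B))\ge1$ and (4).

Since $Y$ is the average of $Z$ over the seed,

$$
\begin{aligned}
\mathbb E_U(1-\eta Y)^{j+1}&=(1-\eta)\,\mathbb E_U(1-\eta Y)^j+\eta\,\mathbb E_U[(1-Z)(1-\eta Y)^j]\\
&\le G_j(U)\big(1+\eta(c(U)-\mu+3\beta)\big)\le G_{j+1}(U).
\end{aligned}
$$

This proves (3). Take $U=\emptyset$ and $j=n$, and let $n\to\infty$. Dominated convergence gives $\mathbb E\exp(-\lambda Y)\le\exp(-\lambda\mu+3\lambda\beta)$. Replacing $Z$ by $1-Z$ treats the other sign, and the first inequality follows.

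For the second inequality, note that $\min\{1,t\}$ is at most both $t$ and $t^{r-1}$. Since $D\le\sum_{s\in\mathcal V}h_s$ and $0<r-1\le1$,

$$\mathbb ED^{r-1}\le\mathbb E\sum_{s\in\mathcal V}h_s^{r-1}=\|h\|_r^r. \tag{5}$$

The tail bound follows from Markov's inequality with $\lambda=\pm t/(6\chi)$. $\square$

*Proof of Proposition 3* Let $W=\{w:\operatorname{sp}(Fw)\le R\}$ and $L(w)=w^\top F^\top(u^\pi-Hm)$. Fix $w\in W$, and shift $Fw/R$ by a constant to obtain $g\in[0,1]^{SA}$.

Consider the decision tree whose seed is a state $x\sim d$. It runs the episode from $x$, reading the stack of each state it visits, and outputs the value of $g$ at the terminal pair. On the null event that the episode never stops, it outputs $0$. Its parameters $h$ and $\chi$ are those of Section 2.1, and Lemma 2 gives $Y=g^\top m$.

Both $u^\pi$ and $Hm$ have mass $H$, so $L(w)=RH(\mathbb EY-Y)$. With $b=\|h\|_r$, Theorem 2 yields

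$$\log\mathbb E\exp\Big(\frac{\lambda L(w)}{RH}\Big)\le3(\lambda b)^r\qquad\text{for all }\lambda>0,\ w\in W. \tag{6}$$

Inequality (6) also holds with $r=q=2$ and $b=\sqrt\chi$, so the argument for (*i*) and (*ii*) covers both terms of each minimum.

(*ii*) The linear functional $L$ vanishes on the kernel of the seminorm $\operatorname{sp}(F\,\cdot)$, and the quotient space has dimension at most $K$. By the volume argument, $W$ has an $(R/2)$-net $\mathcal N\subseteq W$ in this seminorm with $|\mathcal N|\le5^K$. Hence $\sup_W|L|=\sup_WL\le2\max_{\mathcal N}L$. Bounding a maximum by a log-sum-exp and using (6) with $\lambda=K^{1/r}/b$, we get

$$\mathbb E\sup_W|L|\le\frac{2RH}\lambda\big(K\log5+3(\lambda b)^r\big)\le10RHbK^{1/q}. \tag{7}$$

Lemma 2(*ii*) and Jensen's inequality give the claim.

(*i*) Let $\Psi(L)=\max\{\mathbb E_{\mathbb P}[\rho L]:0\le\rho\le1/\varepsilon,\ \mathbb E_{\mathbb P}\rho=1\}$. For $t>0$, Jensen's inequality under the maximizing density gives $\exp(t\Psi(L))\le\varepsilon^{-1}\mathbb E_{\mathbb P}\exp(tL)$. Take $t=\lambda/(RH)$ with $\lambda=(\log(1/\varepsilon))^{1/r}/b$. By (6),

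$$\mathbb E\Psi(L)\le\frac{RH}\lambda\big(\log(1/\varepsilon)+3(\lambda b)^r\big)=4RHb(\log(1/\varepsilon))^{1/q}.$$

We also have $\Psi(L)\le\sup_WL$, so together with (7),

$$\mathbb E\Psi(L)\le10RHb\Lambda^{1/q}. \tag{8}$$

The definition of CVaR gives

$$\Phi(Hm)\ge\Phi(u^\pi)-\omega\,\mathbb E_{\mathbb P}L-(1-\omega)\Psi(L). \tag{9}$$

Each $L(w)$ has mean zero. Concavity of $\Phi$ and Lemma 2(*ii*) now yield

$$\mathbb E\Phi(u^\sigma)\ge\mathbb E\Phi(Hm)\ge\Phi(u^\pi)-10(1-\omega)RHb\Lambda^{1/q}. \tag{10}$$

(*iii*) We have $\|m\|_r^r=\sum_xd_x\,(m_{\mathrm{end}(x)})^{r-1}$. Fix $x$, process it first, and condition on its episode. Let $\mathcal V$ be the set of states it visits.

For any $x'$, Lemma 1 lets us process $x'$ next. The unconsumed arrows are still i.i.d., so this simulation is an independent episode stopped on reaching the frozen path, which lies in $\mathcal V$. The equality $\mathrm{end}(x')=\mathrm{end}(x)$ requires it to reach that path. Averaging over $x'\sim d$ shows that the conditional mean of $m_{\mathrm{end}(x)}$ is at most $c(\mathcal V)$.

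By concavity of $t^{r-1}$ and (5), $\mathbb E\|m\|_r^r\le\mathbb ED^{r-1}\le\|h\|_r^r$. Jensen's inequality then gives $\mathbb E\|u^\sigma\|_r\le H\,\mathbb E\|m\|_r\le H\|h\|_r$. $\square$

*Proof of Theorem 3* Let $b=2A^{1/q}\kappa$. By (1) and Proposition 1, the hitting probabilities under $\hat p$ satisfy $\|h\|_r\le b$. Hence (6)–(10) hold under $\hat p$ with this $b$.

(*i*) Couple the stacks for $p$ and $\hat p$ arrow by arrow, using the same action, the same decision to stop, and maximally coupled successors. Let $m$ and $\hat m$ be the resulting vectors, and let $\delta$ be the $d$-mass of the states whose two ends differ.

By Lemma 2(*i*), the ends of $x$ differ only if the $\hat p$-episode from $x$ consumes an arrow on which the stacks disagree. Whether a given arrow is consumed is independent of its two values. Therefore

$$\mathbb E\delta\le\frac\gamma2\sum_{s,a}u_{s,a}\|p_{s,a}-\hat p_{s,a}\|_1\le\frac\gamma2S^{1/r}\|u\|_r\|p-\hat p\|_q\le\gamma S^{1/r}\kappa\|p-\hat p\|_q.$$

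For every $w\in W$ we have $|f(Hm,w)-f(H\hat m,w)|\le RH\delta$. Consequently,

$$\mathbb E\Phi(u^\sigma(p))\ge\mathbb E\Phi(Hm)\ge\mathbb E\Phi(H\hat m)-RH\,\mathbb E\delta.$$

The second inequality of (10) and $\Phi(u)\ge\tau$ give the claim.

(*ii*) Propositions 1 and 3(*iii*) give $\mathbb E\kappa(u^\sigma)\le\mathbb E\|u^\sigma\|_r\le Hb$.

(*iii*) Put $L^\sigma(w)=\mathbb E[L(w)\mid\sigma]=w^\top F^\top(u-u^\sigma)$. Let $\bar L=\mathbb E_{\mathbb P}L^\sigma$ and $\Gamma=\Psi(L^\sigma)-\bar L\ge0$. As in (9),

$$\Phi(u^\sigma)\ge\tau-\bar L-(1-\omega)\Gamma.$$

Apply (6) to $\mathbb E_{\mathbb P}w\in W$ with $\lambda=1/b$. Jensen's and Markov's inequalities give $\Pr[\bar L>5RHb]\le\exp(-2)<1/6$.

Convexity of $\Psi$ and (8) give $\mathbb E\Gamma\le10RHb\Lambda^{1/q}$. By Markov's inequality, each of the events $\Gamma>60RHb\Lambda^{1/q}$ and $\kappa(u^\sigma)>6Hb$ has probability at most $1/6$. A union bound completes the proof. $\square$

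*Proof of Proposition 4* By scaling the weights, we may take $R=2$. Let $J=\min\{K,\lfloor\log_2(1/\varepsilon)\rfloor\}$, so that $\Lambda/2\le J\le2\Lambda$. Let $\alpha=\frac12\kappa A^{1/q}J^{-1/r}$. Then $J\alpha=\frac12\kappa(AJ)^{1/q}\le\frac12$.

The instance has $J$ decision states, each of initial probability $\alpha$. It also has disjoint sets $C_{j,+}$ and $C_{j,-}$, for $j\in[J]$, of $M$ absorbing states each. The remaining initial mass is uniform on the absorbing states. Split the actions into a positive and a negative group, each of size at least $A/3$. At decision state $j$, an action of sign $\pm$ leads to a uniformly random state of $C_{j,\pm}$.

Feature $j\le J$ equals $\pm1$ on $C_{j,\pm}$ and $0$ elsewhere, and all other features vanish. Let $w$ be uniform on $\{-1,1\}^J\times\{0\}^{K-J}$, and let $f_{\rm E}=0$ and $\tau=0$.

Consider the policy that picks a uniform sign and then a uniform action of that sign at each decision state, and is uniform elsewhere. Its occupancy measure has $F^\top u=0$, so it is feasible. Each decision pair has occupancy at most $3\alpha/(2A)$, and the absorbing pairs share a mass of at most $H$ equally. For large $M$,

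$$\kappa(u)\le\|u\|_r\le\alpha J^{1/r}\Big(\frac3{2A}\Big)^{1/q}+H(2JMA)^{-1/q}\le\kappa.$$

A deterministic policy picks a sign $y_j$ at each decision state, and its margin is $\gamma H\alpha\sum_jw_jy_j$. This has mean zero and takes its minimum $-\gamma H\alpha J$ with probability $2^{-J}\ge\varepsilon$. The performance of the policy is therefore

$$-(1-\omega)\gamma H\alpha J=-\frac\gamma4(1-\omega)RH\kappa(AJ)^{1/q}\le-\frac\gamma6(1-\omega)RH\kappa(A\Lambda)^{1/q}.\qquad\square$$

*Proof of Proposition 5* Take a complete $A$-ary tree of depth $\ell=\lceil q\log_AH\rceil\le H/2$. Each action moves to the corresponding child, and the leaves are absorbing. The root has initial probability $1/2$, and the rest is uniform on the other states. Set $F=0$, $f_{\rm E}=0$ and $\tau=0$, so every policy is feasible.

Under the uniform policy, occupancy is spread evenly within each level. Each inner level has total occupancy at most $1$, and the leaves have at most $H$. Using $1-A^{-1/q}\ge1-2^{-1/q}\ge1/(2q)$, we obtain

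$$\kappa(u)\le\sum_{t=1}^{\ell}A^{-t/q}+HA^{-(\ell+1)/q}\le(2q+1)A^{-1/q}\le3qA^{-1/q}.$$

A deterministic stationary policy sends all of the root's mass to one pair at one leaf. That pair has occupancy at least $\gamma^\ell H/2\ge(1-\ell/H)H/2\ge H/4$. By Proposition 1, the policy has fragility at least $H/8$, and the claimed ratio follows. $\square$
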